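# Distributed Low-Rank Approximation for Consistent Sylvester Equations without Spectral Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies Sylvester equations $AX+XB=C$ that have an exact, possibly nonunique, solution and a right-hand side of rank $s$. The matrices $A$ and $B$ are scaled to have spectral norm at most one, and the nonzero singular values of $X\mapsto AX+XB$ are at least $2/\kappa$. The spectra of $A$ and $-B$ may overlap arbitrarily. We prove that relative residual $\varepsilon$ is attained by a matrix of rank $O(s\kappa^9\log^7(2\kappa/\varepsilon))$, whatever the dimensions. Two agents who know $\kappa$ and hold $A$ and $B$, respectively, together with the factors of $C$, can each compute one factor of this matrix after exchanging polynomially many numbers in $\kappa$ and $\log(1/\varepsilon)$. For any row or column decomposition over a connected network, we give an algorithm that sends $se^{O(\kappa)}\log^4(1/\varepsilon)$ vectors per edge. Both communication bounds are in exact arithmetic. An example shows that polylogarithmic rank fails for the minimum-norm solution and for inconsistent equations.

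**Keywords:** Singular Sylvester equations, Distributed computation, Low-rank approximation, Metric subregularity.

## 1. INTRODUCTION

Sylvester equations $AX+XB=C$ arise in output regulation, model reduction and the discretization of differential equations (Simoncini, 2016). The solution exists and is unique when $A$ and $-B$ have no common eigenvalue. Otherwise the equation is called singular. Its solvability has been studied from Kučera (1974) to Djordjević (2026).

For large problems, several algorithms distribute the rows or columns of the data over a network. Deng et al. (2020) designed a flow for equations with at least one exact solution, and Deng et al. (2022) derived flows from the vectorized equation. Cheng et al. (2020) treated least squares solutions and all eight row and column decompositions in one model, and sought an explicit rate through metric subregularity. However, in the algorithms of Deng et al. (2020) and Cheng et al. (2020), each agent stores and transmits matrices as large as $X$. In the square case, one message is comparable to the entire data set.

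Centralized solvers avoid this cost by using low-rank factors when $C$ has low rank. This is justified by the singular value bounds of Penzl (2000), Grasedyck (2004) and Beckermann and Townsend (2017), and by the nonnormal analyses of Baker et al. (2015) and Clouâtre et al. (2023). All of them require disjoint spectra. For general singular equations, the only dimension-free bounds known to us come from counting the growth of rank along an iteration, as in Kressner and Uschmajew (2016). With Chebyshev acceleration, that argument gives rank $s\varepsilon^{-O(\kappa)}$. Here $s=\operatorname{rank}C$, $\varepsilon$ is the relative residual, and $\kappa$ is the condition number in Assumption 1, which ignores zero singular values.

In this work, we show that the existence of an exact solution can replace spectral separation. Under this assumption, the contributions are the following.

1) Rank $O(s\kappa^9\log^7(2\kappa/\varepsilon))$ suffices for arbitrary $A$ and $B$, and the norm of the approximation has a dimension-free bound (Theorem 2). This is the main result. It improves $s\varepsilon^{-O(\kappa)}$ exponentially in both $\kappa$ and $\log(1/\varepsilon)$.

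2) If $A$ and $B$ belong to two agents who know $\kappa$, the construction requires the exchange of polynomially many real numbers in $\kappa$ and $\log(1/\varepsilon)$ (Corollary 1).

3) For all the decompositions of Cheng et al. (2020), we give a parameter-free algorithm that exchanges a dimension-free number of vectors in exact arithmetic (Theorem 1). Our bound on this number is polylogarithmic in $1/\varepsilon$ but exponential in $\kappa$.

The proofs start from an integral of Martinelli type, in the spirit of Vasilescu (1978), which we extend to the singular case. The main new step is a volume argument that limits how often the singular values of $A-zI$ and $B+zI$ can alternate. A qualitative antecedent is the work of Apostol (1976) on derivations with closed range. To control the norm, we use the weighted $\bar\partial$ method of Hörmander (1965), with a kernel of the kind in Berndtsson and Andersson (1982).

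Section 2 collects preliminaries, and Section 3 states the problem and the algorithm. Section 4 proves convergence of the algorithm, while Section 5 proves the polynomial rank bound. Section 6 gives an example and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Matrices

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the induced operator norm. The superscripts $*$ and $+$ denote the adjoint and the Moore–Penrose inverse. The constants $c,c_0,c_1$ and those in $O(\cdot)$ are positive and universal. Area measure on $\mathbb C$ is $d^2z$, and $\bar\partial=\partial/\partial\bar z$.

The *Kronecker rank* of an operator $\mathcal G$ is the least $k$ for which $\mathcal GX=\sum_{\nu=1}^kP_\nu XQ_\nu$. It is subadditive and submultiplicative, and $\operatorname{rank}\mathcal GC\le k\operatorname{rank}C$.

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $D=-B$. For $z\in\mathbb C$, put $A_z=A-zI$ and $D_z=D-zI$. On $\mathbb C^{m\times r}$, define $a_zX=A_zX$, $b_zX=XD_z$ and

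$$\mathcal S=a_z-b_z,\qquad \Delta_z=a_za_z^*+b_zb_z^*,\qquad \tilde\Delta_z=a_z^*a_z+b_z^*b_z .$$

Thus $\mathcal SX=AX+XB$ for every $z$. We call $z$ *regular* if $A_z$ and $D_z$ are invertible. Their singular values, in decreasing order, are $\alpha_i(z)$ and $\beta_j(z)$.

Both $\Delta_z$ and $\tilde\Delta_z$ have eigenvalues $\alpha_i^2+\beta_j^2$. The eigenvectors of $\tilde\Delta_z$ are $x_iy_j^*$, where $x_i$ is a right singular vector of $A_z$ and $y_j$ is a left singular vector of $D_z$. For $\Delta_z$, left and right are exchanged.

### 2.2 Metric subregularity

**Assumption 1.** $\|A\|_2,\|B\|_2\le1$, and $\kappa\ge1$ satisfies $\|\mathcal S^+\|_2\le\kappa/2$.

The last condition says that $\operatorname{dist}(X,\ker\mathcal S)\le\frac\kappa2\|\mathcal SX\|$ for all $X$. After scaling, every pair $A,B$ satisfies Assumption 1 for some $\kappa$. It is in force throughout.

We have $\mathcal S^*X=A^\top X-XD^\top$ and $DX-XA=-(\mathcal S^*X^\top)^\top$. Hence Assumption 1 is preserved when $(A,D)$ is replaced by $(A^\top,D^\top)$ or $(D,A)$. We refer to these replacements as *symmetry*.

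### 2.3 Quadrature

We use the following form of Tchakaloff's theorem.

**Lemma 1.** (Bayer and Teichmann, 2006) Given a finite measure on a set and $k$ real integrable functions, there is a rule with positive weights and at most $k+1$ nodes in that set which integrates these functions exactly.

## 3. PROBLEM FORMULATION AND ALGORITHM

### 3.1 Problem formulation

Consider $n$ agents on a connected undirected graph who wish to solve

$$AX+XB=C. \tag{1}$$

As in Cheng et al. (2020), agent $i$ holds $\bar A_i,\bar B_i,\bar C_i$, and the sums over $i$ are $A,B,C$. Padding blocks with zeros puts all eight row and column decompositions in this form.

**Assumption 2.** Equation (1) has an exact solution, and $C\in\mathbb R^{m\times r}$ has rank $s\ge1$.

For $0<\varepsilon\le1/2$, we seek a factored matrix $X$ with $\|\mathcal SX-C\|\le\varepsilon\|C\|$. Arithmetic is exact.

The agents can compute $Ax=\sum_i\bar A_ix$ by summing along a spanning tree and returning the result. This sends two vectors over each tree edge. The same holds for $B$, $C$ and the transposes. With probability one, $O(s)$ such products give every agent a factorization of $C$: products with Gaussian vectors yield an orthonormal basis $U$ of its range, and $C=U(C^\top U)^\top$. We therefore regard these factors as known.

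### 3.2 Algorithm design

Let $\mathcal TX=AX-XB$. Note that $\Delta_0X=AA^\top X+XB^\top B$ and $\tilde\Delta_0X=A^\top AX+XBB^\top$.

---

**Algorithm 1** Factored two-index recurrence

**Initialization:** Choose $N\ge1$ and set $Y_{00}=C/2$. Terms with a negative index are zero.

**Updates:** For $0\le p,q\le N$, in order of increasing $p+q$,

$$2Y_{pq}=\mathcal TY_{p-1,q}+\mathcal T^*Y_{p,q-1}-\Delta_0Y_{p-1,q-1}\quad(p+q>0), \tag{S1}$$

$$2Z_{pq}=\mathcal TZ_{p-1,q}+\mathcal T^*Z_{p,q-1}-\tilde\Delta_0Z_{p-1,q-1}+\mathcal S^*Y_{pq}. \tag{S2}$$

**Output:** A minimizer $X_N$ of $\|\mathcal SX-C\|$ over the real span of $Z_{00},Z_{11},\dots,Z_{NN}$.

---

All agents keep the same bases for the columns and rows of the matrices $Y_{pq},Z_{pq}$ produced so far. When a vector joins the column basis, they compute its products with $A$, $A^\top$, $AA^\top$ and $A^\top A$. They treat rows in the same way with $B$. Everything else is local.

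## 4. CONVERGENCE PERFORMANCE

Two lemmas precede the convergence theorem. Lemma 2 compares the data at nearby shifts, and Lemma 3 represents $\mathcal S$ as an integral. Put $\rho=1/(300\kappa)$.

**Lemma 2.** Let $w$ be regular.

(i) If $A_wU=VD_w$, then $\Lambda=\mathcal S^+(V-U)$ satisfies $\|\Lambda\|\le\frac\kappa2(\|U\|+\|V\|)$ and

$$A_{w+t}(U-t\Lambda)=(V-t\Lambda)D_{w+t},\qquad t\in\mathbb C. \tag{2}$$

(ii) Let $z$ be regular with $|z-w|\le\rho$, and fix $j$. There is a linear map $x\mapsto\tilde x$ such that, with $\nu=\|x\|+\|A_wx\|/\beta_j(w)$,

$$\|\tilde x-x\|\le\frac\nu{300},\qquad \frac{\|A_z\tilde x\|}{\beta_j(z)}\le\frac{\|A_wx\|}{\beta_j(w)}+\frac\nu{300}.$$

(iii) For such $z$ and $1/32\le\theta\le32$, the inequality $\alpha_i(w)\le\theta\beta_j(w)$ implies $\alpha_i(z)\le2\theta\beta_j(z)$. The same holds with $\alpha$ and $\beta$ exchanged.

**Proof.** (i) Since $V-U=\mathcal S(UD_w^{-1})$, we have $\mathcal S\Lambda=V-U$. Comparing powers of $t$ gives (2).

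(ii) By counting dimensions, there is a unit vector $y$ that lies both in the span of the right singular vectors $1,\dots,j$ of $D_w$ and in the span of the right singular vectors $j,\dots,r$ of $D_z$. Then $\|y^*D_w^{-1}\|\le1/\beta_j(w)$ and $\|D_zy\|\le\beta_j(z)$.

Apply (i) with $U=xy^*$, $V=A_wxy^*D_w^{-1}$ and $t=z-w$, so that $\|t\Lambda\|\le\nu/300$. Put $\tilde x=x-t\Lambda y$. By (2), $A_z\tilde x=(V-t\Lambda)D_zy$, and both bounds follow.

(iii) On a subspace of dimension $m-i+1$ we have $\|A_wx\|\le\theta\beta_j(w)\|x\|$. There, (ii) gives $\|\tilde x\|\ge\frac34\|x\|$ and $\|A_z\tilde x\|\le\frac54\theta\beta_j(z)\|x\|$. The min-max principle and symmetry finish the proof. □

For regular $z$, define

$$W(z)=\tilde\Delta_z^{-1}\mathcal S^*\Delta_z^{-1},\qquad F(z)=\mathcal SW(z)\mathcal S .$$

Although $W$ can be unbounded, $F$ is controlled by $\kappa$ alone.

**Lemma 3.** The function $F$ extends to $\mathbb C$. For every $w\in\mathbb C$ and $|h|<1/(8\kappa)$,

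$$F(w+h)=\sum_{p,q\ge0}F_{pq}(w)h^p\bar h^q,\qquad\|F_{pq}(w)\|_2\le32\kappa(8\kappa)^{p+q}. \tag{3}$$

For $|z|>4$,

$$W(z)=\sum_{p,q\ge0}W_{pq}z^{-p-2}\bar z^{-q-2},\qquad\|W_{pq}\|_2\le3\cdot4^{p+q}, \tag{4}$$

and $W_{pq}C=Z_{pq}$. Moreover,

$$\frac1\pi\int_{\mathbb C}F(z)\,d^2z=\mathcal S. \tag{5}$$

**Proof.** Define

$$d_zX=(XD_z,A_zX),\quad e_z(U,V)=A_zU-VD_z,\quad \iota X=(X,X),\quad \jmath(U,V)=V-U .$$

Then $\jmath d_z=e_z\iota=\mathcal S$. For regular $z$, let $\mathcal M(z)=\operatorname{ran}d_z=\ker e_z$. Its orthogonal projector is

$$\Pi(z)=d_z\tilde\Delta_z^{-1}d_z^*=I-e_z^*\Delta_z^{-1}e_z .$$

Since $\bar\partial d_z=0$ and $\bar\partial d_z^*=-\iota^*$,

$$\bar\partial\Pi=-d_z\tilde\Delta_z^{-1}\iota^*(I-\Pi)=-d_zWe_z,\qquad F=-\bar\partial(\jmath\Pi\iota). \tag{6}$$

The operator $\mathcal N=\iota\mathcal S^+\jmath$ satisfies $\mathcal N^2=0$ and $\|\mathcal N\|_2\le\kappa$. By (2), $\mathcal M(w+h)=(I-h\mathcal N)\mathcal M(w)$ at regular points. This identity extends $\mathcal M$ to all of $\mathbb C$. If $\mathcal V$ is an isometry onto $\mathcal M(w)$, then

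$$\Pi(w+h)=(I-h\mathcal N)\mathcal V\big[\mathcal V^*(I-\bar h\mathcal N^*)(I-h\mathcal N)\mathcal V\big]^{-1}\mathcal V^*(I-\bar h\mathcal N^*).$$

Regard $h$ and $\bar h$ as independent variables of modulus at most $1/(4\kappa)$. The bracket is within $9/16$ of $I$, so the expression is holomorphic with norm at most $4$. Cauchy's estimates and (6) give (3).

At infinity, $-\jmath\Pi\iota=-\mathcal S\tilde\Delta_z^{-1}(a_z^*+b_z^*)=\mathcal S/z+O(|z|^{-2})$. Stokes' theorem now gives (5).

Finally, put $\xi=1/z$ and $\xi'=1/\bar z$. Then $|z|^4W=\tilde\Psi^{-1}\mathcal S^*\Psi^{-1}$, where

$$\Psi=2I-\xi\mathcal T-\xi'\mathcal T^*+\xi\xi'\Delta_0$$

and $\tilde\Psi$ has $\tilde\Delta_0$ in place of $\Delta_0$. For independent $\xi,\xi'$ of modulus at most $1/4$, both inverses have norm at most $8/7$. This gives (4). Comparing coefficients gives (S1) and (S2). □

**Theorem 1.** Under Assumptions 1 and 2, the output of Algorithm 1 satisfies

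$$\|AX_N+X_NB-C\|\le\exp\big(c\kappa-Ne^{-c\kappa}\big)\|C\|. \tag{7}$$

Each edge carries $O(sN^4)$ vectors of length $m$ or $r$. Besides its data, each agent stores $O(sN^4)$ such vectors and arrays whose sizes are polynomial in $s$ and $N$. In particular, $se^{O(\kappa)}\log^4(1/\varepsilon)$ vectors per edge suffice for relative residual $\varepsilon$.

**Proof.** For $t\ge0$, let

$$\Phi(t)=\mathcal S-\frac1\pi\int_0^t\!\int_0^{2\pi}uF(ue^{\mathrm i\theta})\,d\theta\,du .$$

By (4) and (5), for $t>4$ we have $\Phi(t)=\sum_p\frac{t^{-2p-2}}{p+1}\mathcal SW_{pp}\mathcal S$. Together with (3), this extends $\Phi$ holomorphically, with norm $O(\kappa)$, to the simply connected domain

$$\{|t|>8\}\cup\{\infty\}\cup\{t:\operatorname{dist}(t,[0,9])<1/(16\kappa)\}.$$

Let $\psi$ map the unit disk conformally onto this domain with $\psi(0)=\infty$, and let $\lambda=\psi^{-1}(0)$. The path $[0,\infty]$ has hyperbolic length $O(\kappa)$, so $1-|\lambda|\ge e^{-O(\kappa)}$.

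The Taylor polynomial of degree $N$ of $\Phi\circ\psi$, evaluated at $\lambda$, differs from $\Phi(0)=\mathcal S$ by $O(\kappa)|\lambda|^N/(1-|\lambda|)$. It is a scalar combination of the operators $\mathcal SW_{pp}\mathcal S$ with $p\le N$. Applying it to $\mathcal S^+C$ and taking real parts proves (7).

To count vectors, write $\Psi=2I-\phi_a-\phi_b$, where $\phi_a=\xi a_0+\xi'a_0^*-\xi\xi'a_0a_0^*$ and $\phi_b$ is defined likewise. Write $\tilde\Psi=2I-\tilde\phi_a-\tilde\phi_b$ in the same way, and expand both inverses in geometric series. Left and right multiplications commute. Hence the left factors occurring in $Y_{pq}$ and $Z_{pq}$ are coefficients, of degree at most $N$ in each variable, of

$$\tilde\phi_a^{\,k'}\phi_a^k\quad\text{or}\quad\tilde\phi_a^{\,k'}a_0^*\phi_a^k,\qquad k+k'\le2N .$$

There are $O(N^4)$ such coefficients. All columns therefore lie in one space of dimension $O(sN^4)$, and the same holds for rows. □

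## 5. A POLYNOMIAL RANK BOUND

The factor $e^{O(\kappa)}$ in Theorem 1 comes from using only the expansion at infinity. We now discretize (5) directly. Lemmas 4–6 show that each node contributes small Kronecker rank, and Lemmas 7 and 8 control the norm.

### 5.1 Alternation of singular values

Fix a regular $w$. Let $T_1,T_2,\dots$ alternate between $A_w$ and $D_w$, starting with either. An *alternating sequence* consists of singular values $\sigma_k$ of $T_k$ with $\theta_k:=\sigma_{k+1}/\sigma_k\le32$.

Choose unit vectors with $T_kx_k=\sigma_ky_k$ and $y_k^*T_k=\sigma_kx_k^*$. Then $T_{k+1}x_{k+1}x_k^*=\theta_ky_{k+1}y_k^*T_k$. Lemma 2(i) and symmetry give matrices $\Lambda_k$ with $\|\Lambda_k\|\le17\kappa$ such that

$$\begin{gathered}(T_{k+1}-tI)U_k(t)=V_k(t)(T_k-tI),\\ U_k(t)=x_{k+1}x_k^*-t\Lambda_k,\qquad V_k(t)=\theta_ky_{k+1}y_k^*-t\Lambda_k.\end{gathered} \tag{8}$$

The bound on $\Lambda_k$ is in the Frobenius norm, so $\Lambda_k$ contracts high-dimensional volumes. The next lemma exploits this. Put $L=\lceil(136\kappa)^2\rceil$ and $\tau_0=1/(170\kappa L)$.

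**Lemma 4.** Let $|w|\le3$ and $0<\tau\le\tau_0$, and take an alternating sequence of length $L+1$. Suppose that $v$ is holomorphic near the disk $|t|\le\tau$, with $v(0)=x_1$ and $\|v(t)-x_1\|\le1/4$ on that disk. Then

$$\gamma:=\max_{|t|\le\tau}\|(T_1-tI)v(t)\|\ge(c_0\tau)^L .$$

**Proof.** Put $v_1=v$ and $v_{k+1}=U_kv_k$, and write $v_k=\sum_jv_{k,j}t^j$. Then $v_{k,0}=x_k$. For $j\ge1$, the vector $v_{k+1,j}$ equals $-\Lambda_kv_{k,j-1}$ plus a multiple of $x_{k+1}$.

Let $\omega_k=\|v_{k,0}\wedge\dots\wedge v_{k,k-1}\|$, so that $\omega_1=1$. By the arithmetic-geometric mean inequality, any $k$ singular values of $\Lambda_k$ have product at most $(17\kappa/\sqrt k)^k$. Therefore

$$\omega_{k+1}=\|x_{k+1}\wedge\Lambda_kv_{k,0}\wedge\dots\wedge\Lambda_kv_{k,k-1}\|\le(17\kappa/\sqrt k)^k\omega_k. \tag{9}$$

Write $x=x_{L+1}$ and $T=T_{L+1}$. On the disk,

$$\|v_{L+1}-x\|\le\tfrac54(1+17\kappa\tau)^L-1<\tfrac12 .$$

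Thus $u=v_{L+1}/(x^*v_{L+1})=\sum_ju_jt^j$ is holomorphic. Its coefficients satisfy $x^*u_j=\delta_{j0}$. They arise from those of $v_{L+1}$ by a unit triangular change, so $\|u_0\wedge\dots\wedge u_L\|=\omega_{L+1}$.

Since $\|V_k\|_2\le33$, equation (8) and Cauchy's estimates give

$$\|Tu_j-u_{j-1}\|\le2(33/\tau)^L\gamma,\qquad0\le j\le L,$$

where $u_{-1}=0$. As $\|T\|_2\le4$, it follows that

$$|x^*T^pu_j-\delta_{pj}|\le2(132/\tau)^L\gamma,\qquad 0\le p,j\le L.$$

Suppose that $\gamma<(c_0\tau)^L$ with $c_0$ sufficiently small. Then $|\det[x^*T^pu_j]|\ge1/2$. On the other hand, Hadamard's inequality and (9) bound this determinant by

$$\prod_{k=1}^L\Big(\frac{68\kappa}{\sqrt k}\Big)^k\le\Big(\frac{2(68\kappa)^2}{L+1}\Big)^{L(L+1)/4}<\frac12 ,$$

where the first inequality is the arithmetic-geometric mean inequality with weights $k$. This is a contradiction. □

Call a regular point $z$ *$\eta$-good* if, whenever $\alpha_i(z)$ and $\beta_j(z)$ are within a factor $16$ of each other, both are at least $\eta$.

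**Lemma 5.** (i) At every regular point, an alternating sequence with all $\theta_k\le1/2$ has length at most $K=O(\kappa^2\log2\kappa)$.

(ii) Let $0<\tau\le\tau_0$ and $\eta=(c_1\tau)^L$, with $c_1\le1$ sufficiently small. Every regular point $w$ is within distance $\tau$ of an $\eta$-good point.

**Proof.** All singular values lie in $[|w|-1,|w|+1]$, so both claims are immediate when $|w|>3$. Assume $|w|\le3$.

(i) Suppose that the length is $k+L$ with $k\ge1$. Put $v=U_{k-1}\cdots U_1x_1$ and $\tau=1/(170\kappa(k+L))$. On $|t|\le\tau$ we have $\|v-x_k\|\le1/4$ and $\|V_j\|_2\le3/4$. By (8), $\|(T_k-tI)v\|\le5(3/4)^{k-1}$. Lemma 4, applied to $\sigma_k,\dots,\sigma_{k+L}$, yields

$$5(3/4)^{k-1}\ge\Big(\frac{c_0}{170\kappa(k+L)}\Big)^L .$$

Hence $k=O(L\log(\kappa L))$.

(ii) If no pair $\alpha_i(w),\beta_j(w)$ is within a factor $32$, then $w$ is good. Otherwise choose such a pair with $j$ maximal. Use the sequence $\alpha_i,\beta_j,\alpha_i,\dots$, repeating the same singular vectors.

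The products $U=U_2U_1$ and $V=V_2V_1$ satisfy $A_{w+t}U=VA_{w+t}$. For $|t|\le\tau$ they are within $10^{-3}$ of $x_1x_1^*$ and $y_1y_1^*$. Let $\hat U(t)$ and $\hat V(t)$ be their Riesz projectors for the circle $|\lambda-1|=1/2$. These are holomorphic, have rank one, and are within $10^{-2}$ of $x_1x_1^*$ and $y_1y_1^*$ in operator norm. They also satisfy $A_{w+t}\hat U=\hat VA_{w+t}$.

Put $v=\hat Ux_1$. For regular $z=w+t$, Lemma 2(ii) gives $\tilde x$ with $\|\tilde x-x_1\|\le0.11$ and $\|A_z\tilde x\|\le33\beta_j(z)$. Since $\hat U$ has rank one, $v$ equals $\hat U\tilde x$ times a scalar of modulus at most $2$. Thus $\|A_zv\|\le70\beta_j(z)$.

By Lemma 4 and continuity, some regular $z$ in the disk has $\beta_j(z)\ge16\eta$. If $\alpha_{i'}(z)$ and $\beta_{j'}(z)$ are within a factor $16$, then Lemma 2(iii) shows that they are within a factor $32$ at $w$. Hence $j'\le j$, and both are at least $\eta$. □

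Call a rectangle $\mathcal I\times\mathcal J$ of index pairs *ordered* at $z$ if $\max_{\mathcal I}\alpha_i\le2\min_{\mathcal J}\beta_j$ or $\max_{\mathcal J}\beta_j\le2\min_{\mathcal I}\alpha_i$.

**Lemma 6.** Let $z$ be regular and $0<\delta\le1/2$. The index pairs can be partitioned into at most $4K$ ordered rectangles. On each rectangle there is a matrix $[h_{ij}]$ of rank $O(\log(1/\delta))$ with

$$1-\delta\le(\alpha_i^2+\beta_j^2)h_{ij}\le1. \tag{10}$$

**Proof.** Let $\sigma_1$ be the largest singular value of the two matrices. Given $\sigma_k$, let $\sigma_{k+1}$ be the largest singular value of the other matrix that is at most $\sigma_k/2$. By Lemma 5(i), the process ends within $K$ terms. Append a zero.

The intervals $(\sigma_k/2,\sigma_k]$ and $(\sigma_{k+1},\sigma_k/2]$ partition $(0,\sigma_1]$. Each interval of the second kind contains singular values of at most one of the matrices. Group the $\alpha_i$ by interval. For an interval with right endpoint $t$, split the $\beta_j$ into those greater than $t$ and the rest. Both resulting rectangles are ordered.

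On a rectangle with $\alpha:=\max\alpha_i\le2\min\beta_j$, truncate the series

$$\frac1{\alpha_i^2+\beta_j^2}=\sum_{k\ge0}\frac{(\alpha^2-\alpha_i^2)^k}{(\alpha^2+\beta_j^2)^{k+1}} .$$

Each term has rank at most one, and the ratio of the series lies in $[0,4/5]$. The other case is symmetric. □

### 5.2 Control of the norm

The numbers $h_{ij}$ need not be bounded in terms of $\kappa$. We will replace the large terms by smaller ones that have almost the same image under $\mathcal S$. The tool is the following extension lemma.

**Lemma 7.** Let $\Omega$ be an open disk of radius at most $5$ with regular center $w$. Let $T(z)$ be a rational square matrix function that is finite and invertible at regular points. Fix $i$, let $\sigma(z)$ be the $i$-th singular value of $T(z)$, and put

$$|x|_z=\|x\|+\|T(z)x\|/\sigma(z).$$

If $i>1$, assume that the preceding singular value is strictly larger at regular points of $\Omega$. Let $E_z$ be the orthogonal projector onto the right singular vectors of index at least $i$, and $E'_z$ that onto the left singular vectors of index less than $i$. Assume that

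$$\|E_z-E_\zeta\|_2\le1/4,\qquad\|E'_z-E'_\zeta\|_2\le1/4 \tag{11}$$

for regular $z,\zeta\in\Omega$ with $|z-\zeta|\le\rho$.

Then there is a holomorphic matrix function $P$ on $\Omega$ with $P(w)=I$ and $|P(z)x|_z\le M|x|_w$ at regular points, where $M=e^{O(\kappa^2)}$.

**Proof.** We first construct local extensions. The singular value decomposition gives $|x|_z\le2(\|E_zx\|+\|E_z'T(z)x\|/\sigma(z))$. For $z,\zeta$ as in (11), it follows that

$$|x|_z\le4\big(\|E_\zeta x\|+\|E'_\zeta T(z)x\|/\sigma(z)\big). \tag{12}$$

Thus $x\mapsto(E_\zeta x,E'_\zeta T(z)x)$ is a bijection onto $\operatorname{ran}E_\zeta\times\operatorname{ran}E'_\zeta$. Denote its inverse by $J_\zeta(z)$. Choose the $i$-th right and left singular vectors $x_i,y_i$ of $T(\zeta)$ measurably in $\zeta$, and set

$$\phi(z)=\frac{y_i^*T(z)J_\zeta(z)(x_i,0)}{\sigma(\zeta)},\qquad P_\zeta(z)x=J_\zeta(z)\big(E_\zeta x,\ \phi(z)E'_\zeta T(\zeta)x\big).$$

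Then $\phi(\zeta)=1$ and $P_\zeta(\zeta)=I$. By (12), $|\phi(z)|\le4\sigma(z)/\sigma(\zeta)$ and $|P_\zeta(z)x|_z\le16|x|_\zeta$. Being rational and bounded, $P_\zeta$ is holomorphic on $\Omega\cap\{|z-\zeta|<\rho\}$.

To join these extensions, change coordinates so that $w=0$ and $\rho=1$. The radius of $\Omega$ becomes $O(\kappa)$. Let $\chi$ equal $1$ on $|z|\le1/2$, vanish on $|z|\ge1$, and be linear in $|z|$ in between. Then $|\bar\partial\chi|\le1$. On measurable vector functions with finite norm $\operatorname{ess\,sup}_\Omega e^{-16|z|^2}|g(z)|_z$, define

$$\mathcal Kg(z)=\frac1\pi\int_\Omega\chi(z-\zeta)\frac{e^{32\bar\zeta(z-\zeta)}}{z-\zeta}P_\zeta(z)g(\zeta)\,d^2\zeta .$$

In the sense of distributions, $\bar\partial\mathcal K=I+\mathcal E$, where $\mathcal E$ is the same integral with $\bar\partial\chi$ in place of $\chi$. The exponential has modulus $e^{16(|z|^2-|\zeta|^2-|z-\zeta|^2)}$. Hence $\mathcal K$ has norm at most $32$, and $\mathcal E$ has norm at most $16e^{-4}<1/2$.

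Put $g_x=z^{-1}(\bar\partial\chi)P_0x$, whose norm is at most $32|x|_0$, and define

$$P(z)x=\chi(z)P_0(z)x-z\,[\mathcal K(I+\mathcal E)^{-1}g_x](z).$$

Then $\bar\partial P=0$, $P(0)=I$ and $|P(z)x|_z\le(16+2048|z|)e^{16|z|^2}|x|_0$. □

**Lemma 8.** Let $\eta$ be as in Lemma 5(ii), let $w$ be $\eta$-good, and let $0<\delta\le1/2$. Let $\mathcal Y$ be the span of the eigenvectors of $\tilde\Delta_w$ indexed by an ordered rectangle. There is an operator $\mathcal R$ of Kronecker rank at most $q_0=O(\kappa^3+\kappa\log(1/\delta))$ such that, for $Y\in\mathcal Y$,

$$\|\mathcal S\mathcal RY-\mathcal SY\|\le\delta\|\tilde\Delta_w^{1/2}Y\|,\qquad\|\mathcal RY\|\le\eta^{-O(q_0)}\|\tilde\Delta_w^{1/2}Y\|. \tag{13}$$

**Proof.** By symmetry, assume $\max\alpha_i\le2\min\beta_j$ on the rectangle. Enlarge it to a maximal rectangle $\{i,\dots,m\}\times\{1,\dots,j\}$ with $\alpha_i(w)\le2\beta_j(w)$. At regular points, define

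$$\mu(z)=\max\Big\{\frac{\beta_j(z)}{\alpha_{i-1}(z)},\ \frac{\alpha_i(z)}{\beta_j(z)},\ \frac{\beta_{j+1}(z)}{\alpha_i(z)}\Big\},$$

omitting ratios with an index out of range. Maximality gives $\mu(w)\le2$. By the definition of a good point,

$$z\text{ good and }1/16\le\mu(z)\le2\quad\Longrightarrow\quad\beta_j(z)\ge\eta. \tag{14}$$

Also $\beta_j(w)\|Y\|\le\|YD_w\|\le\|\tilde\Delta_w^{1/2}Y\|$. Thus $\mathcal R=I$ works if $\mu(w)\ge1/16$.

Suppose that $\mu(w)<1/16$. Since $\mu\ge1/2$ on $|z|\ge3$, we have $|w|<3$. By Lemma 5(ii), there is a net of $O(\kappa^2)$ good points, including $w$, that comes within $\rho/4$ of every point of $|z|\le8$. Among the net points with $\mu\ge1/16$, let $z_1$ be nearest to $w$. Then $R=|z_1-w|\le4$. Put $\Omega=\{|z-w|<R+\rho/2\}$.

Every point of $\Omega$ is within $\rho$ of a net point whose distance from $w$ is less than $R$. Lemma 2(iii) therefore gives $\mu\le1/8$ at all regular points of $\Omega$. In particular, (14) gives $\beta_j(z_1)\ge\eta$.

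We next verify (11) for $T=A_z$. It is trivial if $i=1$. Otherwise, for a unit $x\in\operatorname{ran}E_\zeta$, Lemma 2(ii) gives $\|\tilde x-x\|\le1/8$ and

$$\|A_z\tilde x\|\le\beta_j(z)\le\alpha_{i-1}(z)/8 .$$

Hence $\|(I-E_z)E_\zeta\|_2\le1/4$. The projectors have equal rank, so $\|E_z-E_\zeta\|_2\le1/4$. Symmetry gives the bound for the left singular vectors. With $\alpha_i$ as the reference value in Lemma 2(ii), it also gives both bounds for $D_z$, split between indices $j$ and $j+1$.

Apply Lemma 7 to $A_z$ with $\sigma=\alpha_i$, and to $(D_z^\top)^{-1}$ with $\sigma=1/\beta_j$. Call the resulting functions $P$ and $Q$, and define

$$\Xi(z)=P(z)\,YD_w\,Q(z)^\top D_z^{-1}.$$

Then $\Xi(w)=Y$. The columns and transposed rows of $YD_w$ lie in subspaces on which the respective norms satisfy $|x|_w\le2\|x\|$. Using $\mathcal S\Xi=A_z\Xi-\Xi D_z$ and $\alpha_i\le\beta_j$, we obtain

$$\|\Xi(z)\|\le\frac{4M^2}{\beta_j(z)}\|YD_w\|,\qquad\|\mathcal S\Xi(z)\|\le8M^2\|YD_w\|. \tag{15}$$

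In particular, $\mathcal S\Xi$ is holomorphic throughout $\Omega$.

Let $\psi$ be a Möbius map from the unit disk onto $\Omega$ with $\psi(0)=z_1$. Then $\lambda=\psi^{-1}(w)$ has $|\lambda|=R/(R+\rho/2)\le1-\rho/10$. Define $\mathcal RY$ as the Taylor polynomial of degree $q_0-1$ of $\Xi\circ\psi$, evaluated at $\lambda$. Grouping terms by the Taylor coefficients of $P\circ\psi$ shows that $\mathcal R$ has Kronecker rank at most $q_0$.

By (15), the first bound in (13) holds once $8M^2|\lambda|^{q_0}/(1-|\lambda|)\le\delta$. This gives the stated $q_0$. Finally, $\beta_j$ is $1$-Lipschitz, and $|\psi(u)-z_1|\le10|u|$ by the Schwarz lemma. Thus $\beta_j(\psi(u))\ge\eta/2$ for $|u|\le\eta/20$. On this disk $\Xi\circ\psi$ is bounded by (15), and Cauchy's estimates give the second bound. □

### 5.3 Main result

**Theorem 2.** Under Assumption 1, let $0<\varepsilon\le1/2$ and $\ell=\log(2\kappa/\varepsilon)$. There are real matrices $P_\nu,Q_\nu$, $1\le\nu\le k=O(\kappa^9\ell^7)$, independent of $C$, with the following property. For every $C$ satisfying Assumption 2, the matrix $X=\sum_\nu P_\nu CQ_\nu$ satisfies

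$$\operatorname{rank}X\le sk,\qquad\|AX+XB-C\|\le\varepsilon\|C\|,\qquad\|X\|\le e^{O(\kappa^5\ell^2)}\|C\|. \tag{16}$$

In particular, $X$ is within $\kappa\varepsilon\|C\|/2$ of an exact solution of (1).

**Proof.** Put $\delta=c\varepsilon\kappa^{-5}$ with $c$ sufficiently small. Then $\delta\le\tau_0$, and we take $\tau=\delta$ in Lemma 5(ii). Write $\langle z\rangle=1+|z|$.

We first discretize (5). Partition $|z|<8$ into $O(\kappa^2)$ cells, each contained in a disk of radius $1/(16\kappa)$. On each cell, truncating (3) at $p,q=O(\ell)$ leaves an error $O(\kappa\delta)$. On $|z|\ge8$, truncating (4) leaves an error $O(\delta|z|^{-4})$.

Apply Lemma 1 to the real and imaginary parts of the retained monomials. On the exterior, use monomials in $1/z,1/\bar z$ and the measure $|z|^{-4}d^2z$. Then move each node with $|z|\le3$ by at most $2\delta$ to a good point. The other nodes are already good. Since $F$ is $O(\kappa^2)$-Lipschitz by (3), we obtain $O(\kappa^2\ell^2)$ good nodes $z$ and weights $w_z>0$ with

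$$\Big\|\sum_zw_zF(z)-\mathcal S\Big\|_2=O(\kappa^2\delta),\qquad\sum_zw_z\langle z\rangle^{-4}=O(1). \tag{17}$$

Next we approximate the inverses at each node. Let $\mathcal H_z$ and $\tilde{\mathcal H}_z$ multiply by the numbers $h_{ij}$ of Lemma 6 in the eigenbases of $\Delta_z$ and $\tilde\Delta_z$. Each is a sum of at most $4K$ parts, one for each rectangle, and each part has Kronecker rank $O(\ell)$. Denote the parts of $\tilde{\mathcal H}_z$ by $\tilde{\mathcal H}_{z,u}$.

From $\mathcal S=\jmath d_z=e_z\iota$ and the behavior for large $z$,

$$\|\mathcal S\tilde\Delta_z^{-1/2}\|_2,\ \|\Delta_z^{-1/2}\mathcal S\|_2=O(\langle z\rangle^{-1}).$$

Inserting $\mathcal S=\mathcal S\mathcal S^+\mathcal S$ then gives $\|\tilde\Delta_z^{-1/2}\mathcal S^*\Delta_z^{-1/2}\|_2=O(\kappa\langle z\rangle^{-2})$. Since the error in (10) is relative, these bounds imply

$$\begin{aligned}\|\mathcal S\tilde{\mathcal H}_z\mathcal S^*\mathcal H_z\mathcal S-F(z)\|_2&=O(\kappa\delta\langle z\rangle^{-4}),\\ \|\tilde\Delta_z^{1/2}\tilde{\mathcal H}_{z,u}\mathcal S^*\mathcal H_z\mathcal S\|_2&=O(\kappa\langle z\rangle^{-4}).\end{aligned} \tag{18}$$

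Let $\mathcal R_{z,u}$ be the operator of Lemma 8 for the $u$-th rectangle at $z$, and define

$$\mathcal G=\sum_zw_z\sum_u\mathcal R_{z,u}\tilde{\mathcal H}_{z,u}\mathcal S^*\mathcal H_z. \tag{19}$$

Its Kronecker rank is $O(\kappa^2\ell^2\cdot K^2\ell^2\cdot q_0)=O(\kappa^9\ell^7)$. By (13), (17) and (18),

$$\|\mathcal S\mathcal G\mathcal S-\mathcal S\|_2=O\big((\kappa^2+K\kappa)\delta\big)\le\varepsilon/\kappa,\qquad\|\mathcal G\mathcal S\|_2\le O(K\kappa)\,\eta^{-O(q_0)} .$$

Here $q_0=O(\kappa^3\ell)$ and $\log(1/\eta)=O(\kappa^2\ell)$. Apply both estimates to $\mathcal S^+C$ and take $X=\operatorname{Re}\mathcal GC$. Taking the real part at most doubles the number of terms, and (16) follows. The nearby exact solution is $X+\mathcal S^+(C-\mathcal SX)$. □

**Remark 1.** Let $\|C\|=1$. By the norm bound in (16), the singular value factors of $X$ can be rounded to $O(\kappa^5\ell^2+\log(m+r))$ bits per entry while keeping the residual at most $2\varepsilon$. For fixed $s,\kappa,\varepsilon$, the approximate solution thus has a description of nearly linear length in $m+r$.

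**Corollary 1.** Under Assumptions 1 and 2, let $C=UV^\top$. Suppose that one agent holds $A,U$, another holds $B,V$, and both know $\kappa$ and $\varepsilon$. With unrestricted exact local computation and with probability one, they can compute the factors $[P_1U,\dots,P_kU]$ and $[Q_1^\top V,\dots,Q_k^\top V]$, respectively, after exchanging $(2\kappa\ell)^{O(1)}$ real numbers.

**Proof.** The initial quadrature rule and net can be chosen independently of the data. Small random perturbations make all points used regular.

At a given point, the agents find the intervals of Lemma 6 with $O(K)$ messages. They then exchange their extreme singular values in each interval, with the indices. This determines the rectangles. It also lets the second agent find the index $j$ in Lemma 5(ii), and then a good point by nearly maximizing $\beta_j$ on the disk.

In Lemma 8, enlarging a rectangle takes $O(1)$ messages, and evaluating $\mu$ on the net takes $O(\kappa^2)$. Given these shared numbers, every left factor in (19) depends only on $A$, and every right factor only on $B$. □

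## 6. AN EXAMPLE

We show that Theorem 2 needs both Assumption 2 and the freedom to choose among the exact solutions.

Take the ball of radius $h$ in the $3$-regular tree, and color its edges properly with three colors. Let $H_1,H_2,H_3$ be the adjacency matrices of the colors, let $H$ be their sum, and let $e$ be the indicator vector of the root. Put $G_0=I$, and let $G_1,\dots,G_6$ be the matrices $I\pm H_a/2$. With $G=\operatorname{diag}(G_0,\dots,G_6)$ and $J=J_7\otimes I$, where $J_7$ is the nilpotent Jordan block of order $7$, set

$$A=\tfrac12G^{1/2}JG^{-1/2},\qquad B=-\tfrac12G^{-1/2}JG^{1/2}.$$

Then $\mathcal S(G^{1/2}ZG^{1/2})=\frac12G^{1/2}(JZ-ZJ)G^{1/2}$. Hence Assumption 1 holds with $\kappa$ independent of $h$. The kernel of $\mathcal S$ corresponds to the block upper triangular Toeplitz matrices $Z$.

Let $X_0=\operatorname{diag}(ee^\top,0,\dots,0)$. Its orthogonal projection onto $\ker\mathcal S$ is $\hat X=\operatorname{diag}(G_k^{1/2}YG_k^{1/2})$, where

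$$\sum_kG_kYG_k=7Y+\tfrac12\sum_aH_aYH_a=ee^\top .$$

The solution is $Y=\operatorname{diag}(y)$ with $y=\frac17\sum_p(-H/14)^pe$. The tree is bipartite, so the terms contributing to an entry of $y$ have the same sign. Entries at distance $d$ from the root therefore have modulus at least $14^{-d}/7$. For $1\le d\le h$, more than $2^d$ vertices lie within distance $d$. Consequently, the $k$-th singular value of $X_0-\hat X$ is at least $k^{-4}/7$ for $k=2^d$.

The matrix $X_0-\hat X$ is the minimum-norm solution of the consistent equation $\mathcal SX=\mathcal SX_0$, whose right-hand side has rank at most two. For large $h$, approximating it within $\varepsilon$ requires rank $\Omega(\varepsilon^{-1/4})$.

Now consider the inconsistent equation $A^\top X+XB^\top=X_0$. Every least squares solution satisfies $\mathcal S^*X=X_0-\hat X$. Since $\mathcal S^*$ at most doubles ranks and norms, approximating any of these solutions also requires rank $\Omega(\varepsilon^{-1/4})$.

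## 7. CONCLUSION

We have proved that a consistent Sylvester equation has approximate solutions whose rank is at most $\operatorname{rank}C$ times a polynomial in $\kappa$ and $\log(1/\varepsilon)$, with no condition on the location of the spectra. When $A$ and $B$ are held by two agents, the construction needs only polynomial communication. For arbitrary row and column decompositions, Algorithm 1 uses a dimension-free number of vector messages, but our bound on that number is exponential in $\kappa$. Whether it can be made polynomial remains open, as do the optimal exponents in Theorem 2.
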